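# Causal Discovery with Randomly Mixed Linear and Nonlinear Mechanisms: Polynomial Time and Samples on Every DAG

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian additive noise models that mix linear and nonlinear mechanisms contain the linear Gaussian model, and so inherit its exponential cost on dense graphs. We show that this cost disappears when the nonlinear mechanisms are placed at random. Fix any directed acyclic graph (DAG) on $d$ vertices, let each mechanism be nonlinear with probability $q$, and draw the linear weights from bounded densities. Under polynomial bounds on moments and curvature, we recover the skeleton and every identifiable edge direction with $d^{2\kappa(q)+O(1)}$ samples and time, where $\kappa(q)=1/\log_2\frac1{1-q}$. We assume no sparsity, no faithfulness and no relation between the noise variances. Conversely, every estimator needs $d^{2\kappa(q)-o(1)}$ samples. Causal discovery on all DAGs is therefore polynomial exactly when $q$ stays bounded away from zero. The algorithm first reads the nonlinear mechanisms from the score's Jacobian, and then uses them to confine each combinatorial search to logarithmically many vertices.

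**Keywords:** Causal Discovery; Additive Noise Models; Score Matching; Smoothed Analysis; Sample Complexity; Scalability

## 1. Introduction

Learning a causal graph from observational data raises two questions: which edge directions the distribution determines, and how much data and computation it takes to find them. For additive noise models (ANMs) with Gaussian noise, both answers depend on the mechanisms. If all mechanisms are nonlinear, the Jacobian of the score reveals the graph one leaf at a time (Rolland et al., 2022). If all are linear, only the Markov equivalence class is determined, and finding it can take a number of independence tests exponential in the in-degree (Mokhtarian et al., 2021).

Liu et al. (2024) study systems with mechanisms of both kinds, and seek a scalable method that orients as many edges as possible. Their search for colliders enumerates subsets of vertices, so it is exponential in the worst case, and they give no finite-sample guarantee. Some such cost seems unavoidable, since every mechanism might be linear. In their experiments, however, a fair coin decides the type of each mechanism.

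We show that this coin changes the complexity of the problem. Once each mechanism is nonlinear with a fixed probability $q$, no graph is hard, however dense or deep. The cost is governed by

$$\kappa=\kappa(q)=\frac{1}{\log_2\frac{1}{1-q}},$$

which equals $1$ for a fair coin and is asymptotic to $(\ln2)/q$ as $q\to0$.

Our contributions are the following.

- **Polynomially many Jacobians on every DAG.** For faithful models with nonparametric mechanisms, $O(d^2(d/\delta)^{\kappa})$ score Jacobians give all identifiable directions, with probability $1-\delta$ over the coins (Theorem 1).
- **Polynomial samples and time without faithfulness.** With random linear weights, $d^{2\kappa+O(1)}$ samples and time suffice (Theorem 2). The nonlinear mechanisms may be chosen adversarially from a ball in a kernel space.
- **A matching lower bound.** Every estimator needs $d^{2\kappa-o(1)}$ samples, and no polynomial suffices if $q\to0$ (Theorem 3). This determines the optimal exponent up to an additive constant that does not depend on $q$.

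## 2. Related Work

**Causal discovery for mixed ANMs.** Rothenhäusler et al. (2018) characterize the equivalence classes of Gaussian models whose mechanisms are sums of univariate functions. They compute the class when one of its members is given. Liu et al. (2024) show that one row of the score's Jacobian identifies the parents of a nonlinear vertex whose children are all linear. Our Lemma 1 iterates their observation. Montagna et al. (2025) allow linear mechanisms within fully identifiable ANMs. Ghoshal and Honorio (2018), Gao et al. (2020) and Xu et al. (2024) obtain efficient ordering methods from conditions involving the noise variances. Kang et al. (2026) vary the proportion of linear mechanisms experimentally on sparse graphs. We know of no earlier result that relates this proportion to the complexity of recovery.

**The cost of constraint-based discovery.** Pellet and Elisseeff (2008) search within Markov blankets. MARVEL (Mokhtarian et al., 2021) eliminates vertices recursively, using $2^{\Delta}\mathrm{poly}(d)$ tests for in-degree $\Delta$, and the factor $2^\Delta$ is necessary. Franquesa Monés et al. (2026) use $d^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph. Both $\Delta$ and $s$ can be of order $d$ here. Our second stage follows the recursive plan of MARVEL and the sink condition of Dor and Tarsi (1992). The new ingredient is a rule that limits the search inside a large blanket. Chevalley et al. (2025) study randomly placed interventions, with the different aim of bounding ordering errors.

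**Weak dependence.** The guarantee of Kalisch and Bühlmann (2007) for the PC algorithm assumes strong faithfulness, which often fails for random weights (Uhler et al., 2013). In the spirit of smoothed analysis (Spielman and Teng, 2004), we prove the separation that our algorithm needs. As in Ramsey et al. (2006), only dependence across one or two edges is used.

**Score matching in causal discovery.** Rolland et al. (2022) and Montagna et al. (2023) treat purely nonlinear models, for which Zhu et al. (2023) give sample bounds. Sanchez et al. (2023) and Wu and Xie (2026) update the score or its Jacobian after removing a leaf. We subtract the factor of a vertex that need not be a leaf. Our estimator is score matching (Hyvärinen, 2005) in a kernel exponential family (Sriperumbudur et al., 2017).

Section 3 defines the model. Section 4 presents the algorithm and its guarantees, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the appendices.

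## 3. Preliminaries

Let $\mathcal G$ be a DAG on $V=\{1,\dots,d\}$, with parent sets $\mathrm{PA}_i$. A *root* is a vertex with no parents in $\mathcal G$. For $R\subseteq V$, we write $\mathcal G[R]$ for the induced subgraph and $\mathrm{PA}^R_i$ for the parents of $i$ in it. The Markov blanket $\mathrm{MB}^R(i)$ consists of the parents of $i$, its children, and the other parents of its children, all in $\mathcal G[R]$. A set is *ancestral* if it contains the parents of its members.

**Model definition.** A *mixed ANM* is a system

$$X_i=f_i(X_{\mathrm{PA}_i})+N_i,\qquad N_i\sim\mathcal N(0,\sigma_i^2)\ \text{independent},\quad \sigma_i>0, \tag{1}$$

in which every vertex has one of two types.

- A *linear* vertex has $f_i=b_{i0}+\sum_{u\in\mathrm{PA}_i}b_{iu}x_u$. Roots are linear.
- A *nonlinear* vertex is a non-root with $f_i\in C^2$ and $\partial_u^2f_i\not\equiv0$ for every parent $u$.

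Let $M$ be the set of nonlinear vertices, $p$ the density of $X$, and $s=\nabla\log p$ the score. Up to a constant, $\log p=\sum_i\ell_i$, where $\ell_i=-(x_i-f_i)^2/(2\sigma_i^2)$.

Our target is the class $[\mathcal G,M]$ of DAGs that are Markov equivalent to $\mathcal G$ and give each vertex of $M$ the same parents as $\mathcal G$ does. Lemma 2 shows that the distribution determines nothing finer. Given $M$ and one member of the class, the directions shared by all members follow in polynomial time from the rules of Meek (1995).

**Definition 1 (Random mixture).** Let $K\ge2$ and $0<q<1$. A *design* consists of a DAG, noise variances, intercepts, a nonlinear mechanism for each non-root vertex, and a probability density bounded by $K$ for each edge. Each non-root vertex independently uses its nonlinear mechanism with probability $q$. Otherwise it is linear, with weights drawn independently from the densities of its incoming edges.

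The design is arbitrary and unknown to the learner. The model is drawn once, and the learner receives $n$ independent observations of $X$.

## 4. Causal discovery guided by the nonlinear mechanisms

The method has two stages. The first finds the nonlinear vertices and their parents without any search. The second eliminates vertices one at a time, using this information to restrict the subsets it examines.

### 4.1. Identifying the Nonlinear Mechanisms

For $U\subseteq M$, define the *residual Jacobian*

$$H^U=\nabla^2\Big(\log p-\sum_{v\in U}\ell_v\Big).$$

It is determined by $p$ and the parent sets of the vertices in $U$, because $\ell_v$ equals $\log p(x_v\mid x_{\mathrm{PA}_v})$ up to a constant.

**Lemma 1.** *Let $U\subseteq M$ and $j\notin U$.*

*(i) $H^U_{jj}$ is constant if and only if $j$ has no child in $M\setminus U$.*

*(ii) In that case, for $u\ne j$, the entry $H^U_{ju}$ is nonconstant if and only if $j\in M$ and $u\in\mathrm{PA}_j$.*

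**Algorithm 1 (Nonlinear mechanisms).** Start with $U=\emptyset$. While some $j\notin U$ has a constant diagonal entry and a nonconstant entry in its row of $H^U$, take the positions of the nonconstant entries as its parents and add $j$ to $U$.

**Lemma 2.** *Algorithm 1 returns $M$ and the parents of its vertices. Every DAG in $[\mathcal G,M]$ carries a mixed ANM with density $p$ and nonlinear set $M$. If $p$ is faithful to $\mathcal G$, these are exactly the DAGs of faithful mixed ANMs with density $p$.*

The proofs are in Appendix A. A nonlinear mechanism thus orients the same edges as an intervention on its vertex (compare Hauser and Bühlmann, 2012).

### 4.2. Confining the Search to Late Parents

**Definition 2 (Linear width).** A parent of $c$ is *late* if it is linear, is not a root, and is a descendant of every nonlinear parent of $c$. The *linear width* $k=k(\mathcal G,M)$ is the largest number of late parents of a linear vertex.

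In a complete DAG, for example, the in-degree reaches $d-1$, while $k$ is at most the length of the longest run of consecutive linear vertices.

**Lemma 3.** *For every DAG and every $\delta\in(0,1)$, we have $2^k\le(d/\delta)^{\kappa}$ with probability at least $1-\delta$ over $M$.*

This bound alone does not give a polynomial algorithm. The late parents are unknown, and trying all sets of size $k$ can cost $d^{\Theta(\log d)}$. The next section replaces $d^k$ by $2^k$.

### 4.3. Eliminating Vertices

Call $t\in R$ a *candidate* in $R$ if it is linear and has no nonlinear child in $R$. Algorithm 1 tells us which vertices are candidates.

**Definition 3 (Reversible to a sink).** A candidate $t$ is *reversible* in $R$ if its children in $\mathcal G[R]$ can be listed as $c_1,\dots,c_r$, with $r\ge0$, so that

$$\mathrm{PA}^R_{c_i}=\mathrm{PA}^R_t\cup\{t,c_1,\dots,c_{i-1}\}\qquad(1\le i\le r).$$

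The *reference sequence* of vertex sets starts at $R=V$. At each step it removes the smallest nonlinear sink of $\mathcal G[R]$ if there is one, and otherwise the smallest reversible vertex. A linear sink is reversible, so the sequence reaches $\emptyset$. It depends only on $(\mathcal G,M)$.

**Lemma 4.** *For every $R$ in the reference sequence:*

*(i) There is $\mathcal G'\in[\mathcal G,M]$ in which $R$ is ancestral, $\mathcal G'[R]=\mathcal G[R]$, and the parents of each removed vertex are its blanket at the time of removal. In particular, $X_R$ follows a mixed ANM on $\mathcal G[R]$ with nonlinear set $M\cap R$.*

*(ii) The graphs $\mathcal G$ and $\mathcal G[R]$ have the same descendant relation on $R$.*

The algorithm follows this sequence using two tests. The symmetric test $\mathrm{link}_T(w,y)$ looks for dependence between $w,y\in T$ given the rest of $T$. A set $T$ is *complete* if all its pairs are linked. The test $w\rhd u$, defined for linear $w$ and $u\ne w$, asks whether $w$ may be a child of $u$.

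With exact Jacobians, $\mathrm{link}_T(w,y)$ means $\partial_w\partial_y\log p_T\not\equiv0$, where $p_T$ is the marginal density. For linear $u$, the relation $w\rhd u$ means $\mathrm{link}_{\{w,u\}}(w,u)$. For nonlinear $u$, it means that $w\notin\mathrm{PA}_u$ and $\mathrm{link}_{\mathrm{PA}_u\cup\{w,u\}}(w,u)$.

**Algorithm 2 (Elimination).** Set $R=V$ and repeat the following until $R$ is empty.

1. Look for $v\in M\cap R$ that has no nonlinear child in $R$ and for which no linear $w\in R$ has $w\rhd v$. If one exists, take the smallest, output its known parents, and remove it from $R$.
2. Otherwise, examine the candidates $t$ in increasing order.
   - Set $C=\{t\}\cup\{u\in R\setminus\{t\}:\mathrm{link}_R(t,u)\}$ and put $C$ in a queue.
   - Visit each queued set $T$ once. If $T$ is not complete, reject $t$. Otherwise queue $T\setminus\{w\}$ for each linear $w\in T\setminus\{t\}$ such that $w\rhd u$ for all $u\in T\setminus\{w\}$.
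   - For the first $t$ that is not rejected, output $C\setminus\{t\}$ as its parents and remove it from $R$.

To treat exact and estimated tests together, we isolate what the proof needs. For $R$ in the reference sequence and linear $c\in R$, put $F(R,c)=\{c\}\cup\mathrm{PA}^R_c$. Let $W(R,c)$ consist of $c$, its late parents in $R$, and the root in $\mathrm{PA}_c^R$ if there is exactly one.

Let $\mathcal L$ be the collection of all sets $F(R,c)\setminus D$, with $D\subseteq W(R,c)$, that consist of a linear vertex and some of its parents. This collection depends only on $(\mathcal G,M)$, and $|\mathcal L|\le d^22^{k+2}$. We require the following for every $R$ in the reference sequence.

- **(T1)** Let $A$ be ancestral in $\mathcal G[R]$, let $w$ be a candidate in $A$, and let $\{w\}\cup\mathrm{MB}^A(w)\subseteq T\subseteq A$. Then $w$ is linked in $T$ to no vertex outside $\mathrm{MB}^A(w)$.
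- **(T2)** Each candidate $t$ in $R$ is linked in $R$ to every vertex of $\mathrm{MB}^R(t)$.
- **(T3)** Every set in $\mathcal L$ is complete.
- **(T4)** The relation $w\rhd u$ holds if $u\to w$. It fails if $u$ is nonlinear and $w$ is not its descendant. It also fails if both vertices are roots.

All other test outcomes may be arbitrary. In particular, dependence along a long weak path need not be detected.

**Lemma 5.** *Under (T1)–(T4), Algorithm 2 follows the reference sequence and returns a member of $[\mathcal G,M]$. It visits at most $2^{k+2}$ sets for each candidate it examines.*

**Theorem 1 (Exact Jacobians).** *Suppose that $p$ is faithful to $\mathcal G$ and has $C^2$ marginal densities. Algorithms 1 and 2 return $M$ and a member of $[\mathcal G,M]$, using $O(d^22^k)$ marginal score Jacobians and $O(d^42^k)$ entry tests and other operations. If the types are random, then with probability at least $1-\delta$ the number of Jacobians is*

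$$O\big(d^2(d/\delta)^{\kappa}\big),$$

*simultaneously for all such choices of the mechanisms.*

The proofs are in Appendix B. For a fair coin and fixed $\delta$, the count is $O(d^3)$ on every DAG.

### 4.4. Estimation from Samples

Fix a known dictionary $z=(1,x_1,\dots,x_d,\varphi_1,\varphi_2,\dots)$, finite or infinite, which is a $C^3$ map from $\mathbb R^d$ to $\ell^2$. Each entry has a known set of arguments, and $z_S$ collects the entries whose arguments lie in $S$. Put $B(x)=\max_{|\alpha|\le3}\|\partial^\alpha z(x)\|$.

We count real arithmetic operations and evaluations of inner products between derivatives of the maps $z_S$. Examples include finite lists of smooth link functions, and sums of Gaussian kernels in single variables or in tuples of bounded size.

**Definition 4 (Regularity).** A mixed ANM is *$K$-regular* if:

1. $f_i=\langle a_i,z_{\mathrm{PA}_i}\rangle$ with $\|a_i\|\le K$, and $1/K\le\sigma_i^2\le K$, for all $i$;
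2. $\mathbb E\,B(X)^8\le K^8$;
3. $\mathbb E(\partial_u^2f_v)^2\ge1/K$ for all $v\in M$ and $u\in\mathrm{PA}_v$.

An estimator *fails* if the model drawn is $K$-regular and the estimator does not return $M$ together with a member of $[\mathcal G,M]$.

Regularity excludes no graph. On any DAG, take unit variances, zero intercepts, nonlinear mechanisms $\sum_{u\in \mathrm{PA}_v}\sin x_u$, and weights uniform on $[-1/d,1/d]$. The result is always $O(d^2)$-regular, by the calculation in Appendix E.2.

We run Algorithm 1 on a score matching estimate. In Algorithm 2 we use entries of inverse covariance matrices as link tests. The data are not jointly Gaussian, but the particular conditional laws in (T1) are linear Gaussian, which is enough. The next lemma provides the separation needed in (T2) and (T3).

**Lemma 6.** *Let $c$ be linear. Fix $\sigma_c$, the intercept, and the law of $X_{\mathrm{PA}_c}$, which has a density and finite second moments. Let the weights $b_{cu}$ be independent with densities bounded by $K\ge2$. For $S\subseteq\mathrm{PA}_c$, let $(\beta_u)_{u\in S}$ and $\rho^2$ be the coefficients and residual variance of the best affine predictor of $X_c$ from $X_S$. Put $\beta_c=-1$. For distinct $w,y\in S\cup\{c\}$, any $\gamma\in\mathbb R$ and $0<\varepsilon\le1/2$,*

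$$\Pr\Big(\rho^2\le K^2,\ \big|\gamma+\beta_w\beta_y/\rho^2\big|\le\varepsilon\Big)\le6K^4\varepsilon\ln(1/\varepsilon).$$

**Theorem 2 (Polynomial recovery on every DAG).** *There are an absolute constant $C_0$ and an algorithm with the following property. Given the dictionary, $K$, $\delta\in(0,1/2)$ and $n$ observations, it runs in time $n(dK/\delta)^{C_0}$. For every design and every $q\in(0,1)$, it fails with probability at most $2\delta$ whenever*

$$n\ \ge\ (d/\delta)^{2\kappa(q)}\,(dK/\delta)^{C_0}.$$

*More precisely, conditionally on any value of $M$, it fails with probability at most $\delta$ whenever $n\ge4^{k(\mathcal G,M)}(dK/\delta)^{C_0}$.*

The proofs are in Appendices C and D. The algorithm needs to know neither $q$ nor $k$.

## 5. Optimality of the Exponent

The exponents in Theorems 1 and 2 grow as nonlinear mechanisms become rare. This growth is necessary, with the same leading terms.

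**Theorem 3 (Lower bounds).** *Take $K=d$ and the dictionary with entries $1$, $x_u$ and $\sin x_u$. Let $d\to\infty$.*

*(i) Fix $q\in(0,1)$ and $\eta>0$. For every estimator that uses $n\le d^{2\kappa(q)-\eta}$ observations, there are designs on which its failure probability tends to $1$. This holds even if it is told $M$ and has unlimited computation.*

*(ii) If $q=q(d)\to0$, the same holds for every polynomial number of observations.*

*(iii) Fix $q$ and $\eta$ as in (i). Suppose an algorithm is told $M$ and the parents of its vertices. Suppose it otherwise only asks, for sets $T$, which pairs in $T$ are d-separated by the rest of $T$. If it asks at most $d^{\kappa(q)-\eta}$ questions, there are DAGs on which its probability of recovering $[\mathcal G,M]$ tends to $0$.*

Under faithfulness, a question in (iii) returns the zero pattern of a marginal score Jacobian. The proof is in Appendix E.

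The two exponents have a simple origin. Among many disjoint cliques of size $m\approx\kappa\log_2d$, some are entirely linear. A missing edge in such a clique has about $2^m$ possible separating sets. Even when no edge is missing, one of the corresponding partial correlations can be as small as $2^{-m}$ by chance. Distinguishing it from zero takes about $4^m\approx d^{2\kappa}$ observations.

## 6. Conclusion

A constant fraction of randomly placed nonlinear mechanisms makes every causal graph learnable, up to its identifiable class, with polynomial time and samples. For polynomial $K\ge d$, the optimal exponent is $2\kappa(q)+O(1)$. Mixing linear and nonlinear mechanisms thus lowers the cost of finding the graph, in addition to orienting more of its edges.

The results are theoretical, and the additive constant in the exponent is large and not optimized. They require Gaussian noise, no hidden confounders, and curvature in each parent of a nonlinear vertex. Theorem 2 also depends polynomially on the moments of the data, which can be exponentially large when a deep dense graph has weights of constant size. Theorem 1 has no such dependence. Mechanisms that are nonlinear in only some of their parents are a natural next case.

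## Appendix A. Proofs of Lemmas 1–3

Fix a topological order of $\mathcal G$.

*Proof of Lemma 1.* We have $H^U=\sum_{i\notin U}\nabla^2\ell_i$, and linear vertices contribute constant matrices. Also $\partial_j^2\ell_j=-\sigma_j^{-2}$. For a child $c$ of $j$,

$$\partial_j^2\ell_c=\sigma_c^{-2}\big[(x_c-f_c)\,\partial_j^2f_c-(\partial_jf_c)^2\big].$$

Suppose $j$ has a child in $M\setminus U$, and let $c$ be the last one. Then

$$H^U_{jj}=\sigma_c^{-2}(x_c-f_c)\,\partial_j^2f_c+h, \tag{2}$$

where $h$ depends only on coordinates that precede $c$. This is affine in $x_c$, with a slope that is not identically zero, so it is nonconstant.

If $j$ has no child in $M\setminus U$, only $\ell_j$ can contribute a nonconstant term to row $j$. Hence $H^U_{jj}$ is constant and

$$H^U_{ju}=\sigma_j^{-2}\partial_uf_j+\text{constant}\qquad(u\ne j). \tag{3}$$

The function $\partial_uf_j$ is nonconstant exactly when $j\in M$ and $u\in\mathrm{PA}_j$. □

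*Proof of Lemma 2.* By Lemma 1, each step adds a vertex of $M$ with its correct parents. While $U\ne M$, the last vertex of $M\setminus U$ qualifies. So the algorithm ends with $U=M$. It uses only $p$, so all mixed ANMs with density $p$ have the same nonlinear vertices with the same parents. Two faithful ones also have Markov equivalent graphs.

Conversely, let $\mathcal G'\in[\mathcal G,M]$. An edge $u\to w$ is *covered* if $\mathrm{PA}_w=\mathrm{PA}_u\cup\{u\}$. Chickering (1995) shows that reversing a covered edge gives a Markov equivalent DAG. He also shows that any two equivalent DAGs are joined by such reversals, using only edges on which they differ.

The graphs $\mathcal G$ and $\mathcal G'$ agree on all edges that touch $M$, so each reversed edge has two linear endpoints. Given $X_{\mathrm{PA}_u}$, the pair $(X_u,X_w)$ is then Gaussian with affine mean and constant covariance. Factoring this law in the other order gives two linear equations and changes nothing else. Thus $\mathcal G'$ carries a mixed ANM with density $p$. Finally, faithfulness is shared by Markov equivalent graphs. □

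*Proof of Lemma 3.* The late parents of $c$ come after all its nonlinear parents. If there are at least $j$ of them, then the last $j$ non-root parents of $c$ are all linear. Therefore

$$\Pr(k\ge j)\le d(1-q)^j=d\,2^{-j/\kappa}.$$

Take $j=\lfloor\kappa\log_2(d/\delta)\rfloor+1$. □

## Appendix B. Proofs of Lemmas 4 and 5 and Theorem 1

*Proof of Lemma 4.* We use induction, starting from $\mathcal G'=\mathcal G$. Removing a sink preserves both claims.

Let $t$ be reversible, and reverse $t\to c_1,\dots,t\to c_r$ in $\mathcal G'$, in this order. Since $R$ is ancestral, just before the $i$th reversal the parents of $t$ are $\mathrm{PA}^R_t\cup\{c_1,\dots,c_{i-1}\}$. The edge $t\to c_i$ is therefore covered. Its endpoints are linear, so the graph stays in $[\mathcal G,M]$. At the end, $t$ has no child in $R$, and its parents are $\mathrm{PA}_t^R\cup\{c_1,\dots,c_r\}=\mathrm{MB}^R(t)$. No other edge has changed. Together with Lemma 2, this proves (i).

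Every parent of $t$ in $R$ is a parent of every child of $t$ in $R$. So a directed path through $t$ can skip $t$, which proves (ii). □

*Proof of Lemma 5.* Suppose the current set $R$ is in the reference sequence. By (T4) and Lemma 4(ii), the vertices that qualify in step 1 are exactly the nonlinear sinks of $\mathcal G[R]$.

In step 2, (T1) and (T2) give $C=\{t\}\cup\mathrm{MB}^R(t)$. We show that $t$ is accepted exactly when it is reversible, and we bound the search.

**An accepted candidate is reversible.** Order $\mathcal G[R]$ topologically so that the vertices after $t$ are exactly its descendants. Let $u_0=t$, and let $u_1,\dots,u_r$ be the later members of $C$, in order. Let $A_i$ be the initial segment ending at $u_i$, and put $T_i=C\cap A_i$. Then $T_r=C$ and $\mathrm{MB}^{A_i}(t)\subseteq T_i$. We claim that

$$T_i\text{ complete}\ \Longrightarrow\ u_i\text{ is linear and }\mathrm{PA}^R_{u_i}=T_i\setminus\{u_i\}. \tag{4}$$

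First let $i\ge1$. The vertex $u_i$ is not a parent of $t$ and has no child in $A_i$. If it were not a child of $t$, it would lie outside $\mathrm{MB}^{A_i}(t)$, and (T1) would make $T_i$ incomplete. So it is a child of $t$.

For every $i\ge0$, the vertex $u_i$ is thus $t$ or a child of $t$. It is therefore linear, and its parents in $R$ lie in $T_i$. Its blanket in $A_i$ is $\mathrm{PA}^R_{u_i}$. Applying (T1) to $u_i$ proves (4).

By (4) and (T4), if $T_i$ is visited and complete and $i\ge1$, then $T_{i-1}$ is queued. So if $t$ is accepted, all of $T_r,\dots,T_0$ are complete. Then (4) gives the condition of Definition 3.

**The search is small.** If $C$ is incomplete, the search stops at once. Otherwise (4) gives $C=F(R,c)$ for the linear vertex $c=u_r$. We claim that whenever $C=F(R,c)$ with $c$ linear, every queued set is $C\setminus D$ for some $D\subseteq W(R,c)$.

Let $T$ have this form. All nonlinear parents of $c$ are still in $R$, since nonlinear vertices are removed only as sinks. They are not in $W(R,c)$, so they lie in $T$. Likewise, if $\mathrm{PA}^R_c$ contains two or more roots, they all lie in $T$.

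Suppose the algorithm deletes $w\ne c$ from $T$. If $w$ is a root, (T4) shows that $T$ contains no other root, so $w\in W(R,c)$. Otherwise (T4) shows that $w$ descends from every nonlinear parent of $c$, so it is late. This proves the claim, and $|W(R,c)|\le k+2$ gives the bound.

**A reversible candidate is accepted.** In the notation of Definition 3, with $c_0=t$, we have $C=F(R,c_r)$. Any queued set $T$ contains $t$. If $c_i$ is the last of $c_0,\dots,c_r$ in $T$, then $T\setminus\{c_i\}\subseteq\mathrm{PA}_{c_i}$. By the preceding claim $T\in\mathcal L$, so $T$ is complete by (T3).

The algorithm therefore follows the reference sequence. Lemma 4(i) with $R=\emptyset$ shows that its output lies in $[\mathcal G,M]$. □

*Proof of Theorem 1.* For a positive $C^2$ density, $\partial_w\partial_y\log p_T\equiv0$ if and only if $X_w$ and $X_y$ are independent given the other variables in $T$ (Spantini et al., 2018; Liu et al., 2024, Lemma 5).

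Property (T1) follows from Lemma 4(i) and the Markov property. The negative parts of (T4) follow from the local Markov property. Every pair that must be dependent in (T2)–(T4) is adjacent or has a common child in the conditioning set, so faithfulness gives the remaining parts.

Algorithm 1 uses at most $2d+1$ Jacobians, since each $\nabla^2\ell_v$ is a difference of two marginal Jacobians. The relation $\rhd$ and the blankets use $O(d^2)$. The searches visit at most $d^22^{k+2}$ sets, at $O(d^2)$ operations each. Lemma 3 completes the proof. □

## Appendix C. Proof of Lemma 6

*Proof.* Condition on the weights $b_{cu}$ with $u\notin S$, and write $X_c=\sum_{u\in S}b_{cu}X_u+Y$. The law of $(X_S,Y)$ is now fixed. Hence $\rho^2$ is fixed, and each $\beta_u$ with $u\in S$ equals $b_{cu}$ plus a fixed number. These $\beta_u$ are independent, with densities bounded by $K$.

The event in the lemma implies $|\gamma\rho^2+\beta_w\beta_y|\le K^2\varepsilon$. If $w$ or $y$ equals $c$, this has probability at most $2K^3\varepsilon$. Otherwise its probability given $\beta_y$ is at most $\min(1,2K^3\varepsilon/|\beta_y|)$. Integrating over the ranges $|\beta_y|\le\varepsilon$, $\varepsilon<|\beta_y|\le1$ and $|\beta_y|>1$ gives at most

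$$2K\varepsilon+4K^4\varepsilon\ln(1/\varepsilon)+2K^3\varepsilon\le6K^4\varepsilon\ln(1/\varepsilon).\qquad□$$

We will combine the lemma with the block inversion formula. If $\Sigma_T=\mathrm{Cov}(X_T)$ and $T=S\cup\{c\}$, then

$$\Sigma_T^{-1}=(\Sigma_S^{-1}\oplus0)+\beta\beta^{\top}/\rho^2. \tag{5}$$

## Appendix D. Proof of Theorem 2

Fix $M$ and put $Q=dK/\delta$. We write $a\lesssim b$ if $a\le Q^{C}b$ for an absolute constant $C$. The norm $\|\cdot\|_2$ refers to $L^2(p)$. We use fewer than ten exceptional events, each of probability at most $\delta/10$. Statements about sampling error are conditional on a $K$-regular model.

### D.1. Integration by parts

If $h\in C^1$ and $h$, $\partial_jh$ and $hs_j$ are integrable under $p$, then $hp$ and $\partial_j(hp)$ are Lebesgue integrable. Consequently

$$\mathbb E[\partial_jh+hs_j]=0. \tag{6}$$

For $\Gamma\in\ell^2\otimes\ell^2$, let $g_\Gamma=\langle\Gamma,z\otimes z\rangle$. Then $|\partial^\alpha g_\Gamma|\le8\|\Gamma\|B^2$ for $|\alpha|\le3$. By regularity, $\sum_i\ell_i=g_{\Gamma^*}$ with $\|\Gamma^*\|\le dK^3$. In particular $|s_j|\lesssim B^2$.

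Suppose $g\in C^2$ and $|g|,|\partial_jg|,|\partial_j^2g|\lesssim B^2$. Applying (6) to $h=g\,\partial_jg$ gives

$$\|\partial_jg\|_2^2=-\mathbb E\big[g\,(\partial_j^2g+s_j\partial_jg)\big]\lesssim\|g\|_2. \tag{7}$$

### D.2. Algorithm 1 from samples

Take two disjoint batches of $n_1=\lceil Q^{C_1}\rceil$ observations, where $C_1$ is a large absolute constant.

**The joint Jacobian.** On the first batch, minimize the empirical mean of $\|\nabla g_\Gamma\|^2+2\Delta g_\Gamma$ over $\|\Gamma\|\le dK^3$, to accuracy $n_1^{-1/2}$. Call the result $\hat g$. By (6), the population loss is $\mathbb E\|\nabla g_\Gamma-s\|^2-\mathbb E\|s\|^2$.

The loss at $x$ has the form $\langle\Gamma\otimes\Gamma,\Psi_2(x)\rangle+\langle\Gamma,\Psi_1(x)\rangle$, with Hilbert-valued coefficients of norm $\lesssim B^4$. Chebyshev's inequality for their averages shows that the empirical loss has error $\lesssim n_1^{-1/2}$, uniformly on the ball. Hence $\mathbb E\|\nabla\hat g-s\|^2\lesssim n_1^{-1/2}$. By (7), every entry of $\nabla^2\hat g-\nabla^2\log p$ has norm $\lesssim n_1^{-1/8}$.

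**The subtracted factors.** For $v\in M$, use the same batch to fit $\hat f_v=\langle a,z_{\mathrm{PA}_v}\rangle$ by least squares over $\|a\|\le K$, to the same accuracy. Let $\hat\sigma_v^2$ be the empirical loss, clipped to $[1/K,K]$. The same uniform bound gives, for all $v\in M$,

$$\|\hat f_v-f_v\|_2\lesssim n_1^{-1/4},\qquad|\hat\sigma_v^2-\sigma_v^2|\lesssim n_1^{-1/2}.$$

The plug-in factor satisfies $|\hat\ell_v-\ell_v|\lesssim B|\hat f_v-f_v|+B^2n_1^{-1/2}$. Moreover,

$$\mathbb E\,B^2(\hat f_v-f_v)^2\lesssim\mathbb E\,B^3|\hat f_v-f_v|\lesssim n_1^{-1/4}.$$

So $\|\hat\ell_v-\ell_v\|_2\lesssim n_1^{-1/8}$. Two applications of (7) show that the entries of $\nabla^2(\hat\ell_v-\ell_v)$ have norm $\lesssim n_1^{-1/32}$.

**Testing for constancy.** Put $\hat H^U=\nabla^2(\hat g-\sum_{v\in U}\hat\ell_v)$. By Markov's inequality, the error bounds above also hold for empirical norms on the second batch. By Chebyshev's inequality, the empirical covariances between entries of the matrices $\nabla^2\ell_i$ have error $\lesssim n_1^{-1/2}$. Thus the empirical standard deviation of each entry of $\hat H^U$ differs from the true standard deviation of that entry of $H^U$ by $\lesssim n_1^{-1/32}$. This holds simultaneously for all $U\subseteq M$.

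A nonconstant diagonal entry has the form (2). Since $N_c$ is independent of the earlier variables, its variance is at least $\sigma_c^{-2}\mathbb E(\partial_j^2f_c)^2\ge K^{-2}$. For a nonconstant entry of the form (3), apply (7) to $g=\partial_uf_j-\mathbb E\partial_uf_j$. This gives $1/K\le\|\partial_ug\|_2^2\lesssim\|g\|_2$.

All nonconstant entries that matter therefore have standard deviation at least $Q^{-C}$. For large $C_1$, the threshold $n_1^{-1/64}$ classifies them and the constant entries correctly. By induction, Algorithm 1 finds the true parent sets and fits exactly the regressions analysed above.

Both fitting problems are convex quadratic programs on a ball. Projected gradient descent from zero solves them in $Q^{O(1)}$ steps on the events above. Its iterates stay in the span of polynomially many features of the data, so inner products suffice to run it.

### D.3. The relation $\rhd$

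Put $Z_u=X_u$ for linear $u$, and $Z_u=N_u$ for nonlinear $u$. In the second case, estimate $Z_u$ by $X_u-\hat f_u$. Declare $w\rhd u$ if the empirical covariance of $X_w$ and the estimate of $Z_u$, on the second batch, exceeds $n_1^{-1/64}$ in absolute value. By D.2 and Chebyshev's inequality, these covariances have error $\lesssim n_1^{-1/4}$.

In both negative cases of (T4), $X_w$ and $Z_u$ are independent. If $u\to w$ with $w$ linear, then $\mathrm{Cov}(X_w,Z_u)$ is affine in $b_{wu}$, with slope $\mathrm{Cov}(X_u,Z_u)\ge\sigma_u^2$. The probability that the model is regular and this covariance has absolute value at most $a$ is therefore at most $2K^2a$.

Take $a=\delta/(20d^2K^2)$ and sum over the edges. For large $C_1$, this gives (T4).

### D.4. The link tests

For a unit vector $\alpha$, equation (6) gives

$$1=-\mathbb E\big[\alpha^\top(X-\mathbb EX)\;\alpha^\top s\big]\lesssim(\alpha^\top\Sigma_V\alpha)^{1/2}.$$

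So $\|\Sigma_T^{-1}\|\lesssim1$ for all $T$. The sample covariance of all $n$ observations has error $\lesssim n^{-1/2}$ in operator norm. For $n\ge Q^{C_0}$ with $C_0$ large, it follows that

$$\|\hat\Sigma_T^{-1}-\Sigma_T^{-1}\|\le\tau:=Q^{C_2}n^{-1/2}\quad\text{for all }T\subseteq V,$$

where $C_2$ is absolute. Declare $\mathrm{link}_T(w,y)$ if $|(\hat\Sigma_T^{-1})_{wy}|>\tau$.

**Property (T1).** By Lemma 4, $X_A$ follows a mixed ANM on $\mathcal G[A]$. Since $w$ and its children in $A$ are linear, $X_w$ given $X_{A\setminus\{w\}}$ is Gaussian, with constant variance and a mean that is affine in the blanket. This mean is also the best affine predictor of $X_w$ from $X_{T\setminus\{w\}}$. The off-diagonal entries in row $w$ of $\Sigma_T^{-1}$ therefore vanish outside the blanket.

**Properties (T2) and (T3).** We show that every entry concerned has the form in Lemma 6, with $\gamma$ determined by the mechanisms that precede $c$. For (T3), this is (5).

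For (T2), the conditional law of $X_t$ given the rest of $X_R$ is linear Gaussian, as above. Row $t$ of $\Sigma_R^{-1}$ is then row $t$ of $-\nabla^2\log p_R$. Thus

$$(\Sigma_R^{-1})_{tu}=\sum_{c\in R:\ t,u\in\{c\}\cup\mathrm{PA}^R_c}\beta^c_t\beta^c_u/\rho_c^2,$$

where $\beta^c$ and $\rho_c^2$ come from regressing $X_c$ on $X_{\mathrm{PA}^R_c}$. Every $c$ in the sum is linear, and the sum is nonempty because $u\in\mathrm{MB}^R(t)$. Choose its last vertex $c$ in a topological order of $\mathcal G$. The other terms depend only on the law of earlier variables, as required.

There are at most $d^3+d^2|\mathcal L|\le5d^42^k$ such entries, and their list does not depend on the weights. In a regular model, $\rho^2\le\mathrm{Var}(X_c)\le K^2$. Apply Lemma 6 conditionally on the earlier weights, with $\varepsilon=2^{-k}Q^{-C_3}$. If the earlier variables lack second moments, the model is not regular and there is nothing to bound.

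The probability that the model is regular and some listed entry has absolute value at most $\varepsilon$ is therefore at most

$$30\,d^4K^4Q^{-C_3}(d+C_3\ln Q)\le\delta/10$$

for a large absolute $C_3$. If $n\ge4^kQ^{C_0}$ with $C_0$ large, then $2\tau<\varepsilon$, so (T2) and (T3) hold.

Lemma 5 now gives the correct output, in time $O(nd^2)+2^kQ^{O(1)}\le nQ^{C_0}$. We stop the algorithm if it exceeds this limit. This proves the conditional statement, and Lemma 3 gives the unconditional one. □

## Appendix E. Proof of Theorem 3

### E.1. One linear block

Let $m\ge100$ and $\nu=m^4$. Let $\pi_0$ be the law of $\Theta=Y^\top Y/\nu$, where $Y$ is a $\nu\times m$ standard Gaussian matrix. Given $\Theta$, the observations are $\mathcal N(0,\Theta^{-1})$. We use this prior because it yields independent mechanisms in every vertex order, as in Geiger and Heckerman (2002).

Specifically, fix any order and write $\Theta=\Lambda^\top\Lambda$, with $\Lambda$ lower triangular in that order and positive on the diagonal. By Bartlett's decomposition (Muirhead, 1982), the entries of $\Lambda$ are independent. Those below the diagonal are $\mathcal N(0,1/\nu)$, and $\nu\Lambda_{ii}^2\sim\chi^2_{\nu-m+j}$ when $i$ has position $j$. The corresponding linear model has $\sigma_i^2=\Lambda_{ii}^{-2}$. Given these variances, its weights $b_{iu}=-\Lambda_{iu}/\Lambda_{ii}$ are independent $\mathcal N(0,\sigma_i^2/\nu)$. We also use the standard identity $\mathbb E\,\Theta^{-1}=\frac{\nu}{\nu-m-1}I$.

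The singular values of $Y$ lie within $\sqrt m+t$ of $\sqrt\nu$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). So the event $\Omega$ that all eigenvalues of $\Theta$ lie in $[1/4,9/4]$ satisfies $\pi_0(\Omega^c)\le2e^{-0.08\nu}$. On $\Omega$, all variances and conditional variances lie in $[4/9,4]$.

Let $\mathcal S$ be the family of subsets of $\{3,\dots,m\}$ of size $\lfloor(m-2)/2\rfloor$, so that $|\mathcal S|\ge2^m/(4m)$. For $S\in\mathcal S$, order the vertices as $S$, then $1$, then $2$, then the rest. Let $\mathcal G_S$ be the complete DAG in this order with the edge $1\to2$ deleted. Let $\xi_S$ be the entry $\Lambda_{21}$ for this order, and let $\pi_S$ be the prior obtained by replacing $\xi_S$ by zero.

**Lemma 7.** *Draw $\Theta$ from $\pi_0$ with probability $1/2$, and otherwise from $\pi_S$ for a uniform $S\in\mathcal S$. If $n\le4^m/(900m^{18})$, every test between these two cases errs with probability at least $1/(60m^9)$.*

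*Proof.* Put $\varepsilon=2^{-m}$ and $E_S=\{|\xi_S|\le\varepsilon\}$. The probability $\theta=\pi_0(E_S)$ does not depend on $S$, and $\theta\ge\varepsilon$.

**A two-event bound.** For $S\ne S'$, choose $c\in S'\setminus S$. Use an order that starts with $S,1,2$ and ends with $c$. The event $E_S$ is determined by the mechanisms before $c$. Condition on these and on $\sigma_c$.

The entry $(\Sigma_{S'\cup\{1,2\}}^{-1})_{12}$ is $\xi_{S'}$ divided by a conditional standard deviation. On $E_{S'}\cap\Omega$, its absolute value is therefore at most $2\varepsilon$. If $\sigma_c^2\ge4/9$, as $\Omega$ requires, the weights of $c$ have densities bounded by $m^2$. Formula (5) and Lemma 6 with $K=m^2$ bound the conditional probability of $E_{S'}\cap\Omega$ by $12m^9\varepsilon$. Since $\pi_0(\Omega^c)\le\theta^2$, we obtain

$$\pi_0(E_S\cap E_{S'})\le13m^9\theta^2.$$

**Overlap of the priors.** The average of the priors $\pi_0(\cdot\mid E_S)$ has density $L=(\theta|\mathcal S|)^{-1}\sum_S\mathbf 1_{E_S}$ with respect to $\pi_0$. We have $\mathbb EL=1$ and $\mathbb EL^2\le4m+13m^9\le14m^9$. By Cauchy–Schwarz,

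$$\mathbb E\min(1,L)\ge\mathbb E\frac{L}{1+L}\ge\frac{1}{1+\mathbb EL^2}\ge\frac1{15m^9}.$$

The two priors, and hence the two laws of the data, are at total variation distance at most $1-1/(15m^9)$.

**Deleting the edge.** Couple $\pi_0(\cdot\mid E_S)$ with $\pi_S$ by setting $\xi_S$ to zero. This changes only the equation of vertex $2$. The Kullback–Leibler divergence per observation is $\xi_S^2\,\mathrm{Var}(X_1)/2$. Under the prior, $\mathrm{Var}(X_1)$ is independent of $\xi_S$ and has mean at most $2$. By convexity and Pinsker's inequality, the law of the data moves by at most $\varepsilon\sqrt n\le1/(30m^9)$ in total variation.

The two cases of the lemma are thus at distance at most $1-1/(30m^9)$, which gives the claim. □

### E.2. Many blocks

Form $\lfloor d/m\rfloor$ disjoint blocks of size $m$, and make the remaining vertices isolated standard Gaussians. Below we choose $m=\Theta(\log d)$.

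Draw a design independently in each block. Its graph is a fixed complete DAG with probability $1/2$, and otherwise $\mathcal G_S$ for a uniform $S$. Its variances and weight densities are those of E.1, and its intercepts are zero. Its nonlinear mechanisms are $f_v=\sum_{u\in\mathrm{PA}_v}\sin x_u$.

**Regularity.** Except with probability $2de^{-0.08m^4}+2dme^{-m^2/8}=o(1)$, all noise variances lie in $[4/9,4]$ and all weights have absolute value at most $1/m$. The weight densities are then bounded by $m^2\le d$. Within a block,

$$\|X_i\|_8\le m+4+\frac1m\sum_{u\text{ before }i}\|X_u\|_8,$$

so $\|X_i\|_8\le e(m+4)$. Since $B(x)\le1+\sqrt d+\|x\|$, we get $\|B\|_8=O(m\sqrt d)$. Also $\mathbb E\sin^2X_u\ge(1-e^{-2\sigma_u^2})/2\ge1/4$. With probability $1-o(1)$, the design is therefore admissible for $K=d$ and the model is $d$-regular.

**Parts (i) and (ii).** Each possible block graph has exactly one root. A block is therefore entirely linear with probability $(1-q)^{m-1}$, independently of its design. In that case, deciding whether its vertices $1$ and $2$ are adjacent is the testing problem of Lemma 7.

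A correct output makes this decision correctly in every block. The blocks are independent, so the posterior given the data and $M$ factorizes. The optimal probability of deciding all blocks correctly is then the product of the optimal probabilities for each block. If $n\le4^m/(900m^{18})$, this product is at most

$$\exp\Big(-\Big\lfloor\frac dm\Big\rfloor\frac{(1-q)^m}{60m^9}\Big). \tag{8}$$

For (i), we may assume $\eta<\kappa$. Take $m=\lfloor(\kappa-\eta/4)\log_2d\rfloor$. Then $(1-q)^m\ge d^{-1+\eta/(4\kappa)}$ and $4^m\ge d^{2\kappa-\eta/2}/4$. So the condition on $n$ holds for large $d$, and (8) tends to zero.

For (ii), suppose $n\le d^a$ with $a>0$, and take $m=\lceil a\log_2d\rceil$. Then $(1-q)^m=d^{-o(1)}$ and $4^m\ge d^{2a}$, with the same conclusion.

In both cases, with probability tending to one the design is admissible, the model is regular and the output is wrong. Averaging gives fixed admissible designs whose failure probability tends to one.

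**Part (iii).** Use the blocks of part (i) and fix an integer $J$. With probability tending to one, at least $J$ blocks are entirely linear. Consider the first $J$ of them. Condition on $M$, on the other blocks, and on the algorithm's randomness. The graphs of these $J$ blocks remain independent, with their original law.

Running the algorithm as though all $J$ blocks were complete gives a fixed list of questions and a fixed output. The only d-separation in $\mathcal G_S$ is that of $1$ and $2$ by $S$. An actual answer can therefore differ only if the question meets one of these blocks exactly in its set $S\cup\{1,2\}$. This has probability at most $Jd^{\kappa-\eta}/|\mathcal S|=o(1)$.

The fixed output is correct with probability at most $2^{-J}$. So the success probability is at most $2^{-J}+o(1)$. Since $J$ is arbitrary, averaging over the graph completes the proof. □
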